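# Layer Normalization Makes the Sample Complexity of Transformers Quadratic in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Without layer normalization, hard-attention Transformers with $W$ parameters, depth $L$ and context length $T$ have VC dimension $O(WL\log(TW))$ (Yang, Srebro and Li, 2026). We show that this bound cannot be extended to normalized Transformers. With standard LayerNorm or RMSNorm and average-hard attention, the VC dimension is $\Omega(WL^2\log T)$ once $T$ is large enough in terms of $L$. For $\ell_1$ normalization we prove a matching upper bound. The extra factor of $L$ requires both normalization and averaging: if either is removed, the coefficient of $\log T$ returns to $O(WL)$, even with gated activations. The same quadratic dependence holds for learning from chain-of-thought data over a binary alphabet.

## 1 Introduction

The parameters of a Transformer do not grow with its context, but the number of examples needed to learn it does. Yang, Srebro and Li (2026) determined this growth for hard attention and ReLU feed-forward layers. They proved that the VC dimension is $O(WL\log(TW))$ and can be $\Omega(WL\log(TW/L))$. In their construction, each parameter holds a list of addresses, and each layer reads one address of $\log T$ bits. Their upper bound says that no layer can read much more, however ties in attention are broken.

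Their model omits layer normalization (Ba et al., 2016), which is standard in practice. Bounds that allow it are much weaker. For example, Dooley et al. (2026) prove $O(T^4)$ for a fixed softmax architecture. Their $\Omega(T)$ lower bound lets the positional encoding vary with the target, and so does not concern a fixed number of parameters.

The same issue is familiar from feed-forward networks. For ReLU networks, the dependence on depth is linear (Bartlett et al., 2019). When the degree of the computation grows geometrically with depth, the counting argument of Bartlett et al. (1998) gives an $L^2$ term, but their lower bound is linear in $L$. Accordingly, Yang et al. state an upper bound of $\tilde O(WL^2\log T)$ for gated activations. We know of no earlier lower bound of this order. **Does the $WL\log T$ rate survive normalization? Can a Transformer really have VC dimension $WL^2\log T$?**

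**VC Dimension with Normalization.** We show in Section 3 that the rate does not survive. A pre-normalized Transformer with average-hard attention, constant residual width and one head per layer can have VC dimension $\Omega(WL^2\log T)$. Each layer then reads $\Omega(L\log T)$ bits of a parameter, so a layer reads more bits when it belongs to a deeper network. Our upper bounds identify the source of this effect. The table gives the largest coefficient of $\log T$ in the VC dimension, as $T\to\infty$ with $W$ and $L$ fixed.

| Attention | No normalization | $\ell_1$ normalization | LayerNorm, RMSNorm |
|---|---|---|---|
| Leftmost or rightmost hard | $\Theta(WL)$ | $O(WL)$ | $O(WL)$ |
| Average-hard | $\Theta(WL)$ | $\boldsymbol{\Theta(WL^2)}$ | $\boldsymbol{\Omega(WL^2)}$ |

The first column is due to Yang et al. for ReLU, and we observe that it also holds for gated ReLU. Thus their $L^2\log T$ term is unnecessary for gating, but necessary for normalization. Once normalization is present, the tie-breaking rule changes the order of the sample complexity.

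The result has two limits. The full factor $L^2$ is proved for contexts that are doubly exponential in a polynomial of $L$; for shorter contexts, Theorem 2 gives a smaller gain. For LayerNorm and RMSNorm we have no matching upper bound.

**Autoregressive CoT with Normalization.** In Section 4 we transfer the bounds to chain-of-thought (CoT) learning, as formalized by Joshi et al. (2025). With prompt length $T$ and $T'$ generated tokens, every learner can be forced to use $\Omega(WL^2\log(T+T')/\varepsilon)$ examples. For $\ell_1$ normalization, teacher forcing attains this rate up to a factor $\log(1/\varepsilon)$.

The upper bounds use the partition method of Bartlett et al. (1998) and Yang et al. The lower bound uses an identity from Frijio's (2026) recent disproof of the $\tau$-conjecture for Newton polygons of Koiran et al. (2015). We need a variant of that identity, and Appendix B proves it by Frijio's argument. Our contribution is a decoder that pays for high degree once and then reuses it in $\Omega(L)$ rounds of constant depth, together with its implementation in a normalized Transformer.

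## 2 Preliminaries: Normalized Transformers and CoT

Logarithms are base two, $[n]=\{1,\dots,n\}$, and $a[b]$ denotes bit $b$ of an integer $a$, with $a[0]$ least significant. Arithmetic is exact and weights are arbitrary reals.

### 2.1 Transformers

**Transformer Layers.** The state is $H\in\mathbb R^{T\times d}$, with one row per position $0,\dots,T-1$. Each of the $L$ blocks performs
$$H\leftarrow H+\mathsf{Attn}(\mathsf{LN}(H)),\qquad H\leftarrow H+\mathsf{FFN}(\mathsf{LN}(H)).$$
The $\mathsf{FFN}$ is a position-wise network whose depth is bounded by an absolute constant. The lower bounds use one hidden ReLU layer. The upper bounds also allow gated ReLU units $(x,y)\mapsto x\,\mathrm{ReLU}(y)$.

**Hard Attention.** A head forms queries, keys and values by affine maps. At position $t$ it finds the positions $t'\le t$ that maximize the inner product of query and key. *Average-hard* attention returns the mean of their values. *Unique-hard* attention returns the leftmost value, or the rightmost one. The outputs of the heads are added.

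**Normalization.** On each row,
$$\mathsf{LN}(h)=w_{\rm LN}\odot\frac{h-\mu(h)\mathbf 1}{\nu(h)}+b_{\rm LN}.$$
Here $w_{\rm LN}$ and $b_{\rm LN}$ are trainable, and $\mu(h)$ is either the mean of the coordinates or zero. For a fixed $\epsilon_0>0$, the normalizer $\nu$ is one of
$$\nu_2(h)=\Big(\epsilon_0+\frac1d\sum_i(h_i-\mu(h))^2\Big)^{1/2},\qquad \nu_1(h)=\epsilon_0+\frac1d\sum_i|h_i-\mu(h)|.$$
The choice $\nu_2$ gives LayerNorm and RMSNorm (Ba et al., 2016; Zhang and Sennrich, 2019). The choice $\nu_1$ is $\ell_1$ normalization (cf. Hoffer et al., 2018). "No normalization" means that $\mathsf{LN}$ is the identity.

**Hypothesis Classes.** We follow the conventions of Yang et al. An architecture $\mathcal A$ fixes all dimensions and an arbitrary, non-trainable positional encoding $\mathsf{PE}$. Varying its weights gives two classes.

- The classifiers in $\mathcal F^{01}_{\mathcal A}$ take real embedding sequences and threshold a linear function of the last row.
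- The generators in $\mathcal F_{\mathcal A}$ add $\mathsf{PE}$ to trainable token embeddings and output the token with the largest logit.

We say that $\mathcal A$ has *budget $(L,W)$* if it has at most $L$ blocks and at most $W$ parameters.

### 2.2 Chain-of-Thought Learning

A generator is run for $T'$ steps on a prompt of length $T$, and $T_{\rm ctx}=T+T'$. The learner sees i.i.d. prompts with the full traces of an unknown generator in the class, and must predict the last token. *Teacher forcing* returns any generator consistent with the observed traces.

Yang et al. introduce two dimensions. The trace shattering dimension $\mathrm{TSdim}$ is the VC dimension of the indicators "the generator produces trace $Z$ on prompt $X$". The answer shattering dimension $\mathrm{ASdim}$ is the largest number of prompts whose last generated tokens can take every binary pattern while the earlier generated tokens stay fixed. They prove two facts that we use.

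- Teacher forcing attains error $\varepsilon$ with probability $1-\delta$ from $O((\mathrm{TSdim}\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples.
- If $\mathrm{ASdim}\ge2$, $\varepsilon<1/8$ and $\delta$ is below an absolute constant, every learner needs $\Omega(\mathrm{ASdim}/\varepsilon)$ examples.

## 3 VC Dimension of Normalized Transformers

### 3.1 Upper Bounds

We begin with the upper bounds, since they show what a lower bound must exploit.

**Theorem 1 (VC Dimension Upper Bounds).** *Let $T\ge2$ and $W\ge L\ge1$, and let $\mathcal A$ have budget $(L,W)$. Then $\mathrm{VCdim}(\mathcal F^{01}_{\mathcal A})$ is at most*

*(a) $O(WL\log(TW)+WL^2)$, with no normalization and either kind of attention;*

*(b) $O(WL\log T)+C(W,L)$, with unique-hard attention and either normalizer, where $C(W,L)$ does not depend on $T$;*

*(c) $O(WL^2\log T+WL\log W)$, with normalizer $\nu_1$ and either kind of attention.*

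**Proof Sketch.** We refine a partition of parameter space $O(L)$ times, until every branching decision is fixed on each cell. If the decisions are signs of polynomials of degree $D$, the VC dimension is $O(WL\log(TWD))$. Without normalization, $D=2^{O(L)}$. With unique-hard attention, each row depends on a number of positions that is independent of $T$, so $D$ is independent of $T$ as well. With both normalization and averaging, a head can add $T$ fractions with different denominators. This multiplies the degree by $O(T)$ in each block and gives $D=T^{O(L)}$. Appendix A contains the details. ∎

### 3.2 Lower Bound

Case (c) appears wasteful. It charges for degree $T^{\Omega(L)}$ in every cell and at every layer, although building that degree once already takes $\Omega(L)$ layers. Our main result is that this charge is necessary. Write
$$\gamma(T)=\sqrt{\frac{\log\log T}{\log\log\log T}},\qquad T_0(L)=2^{L^{4L^2}}.$$

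**Theorem 2 (VC Dimension Lower Bound).** *There are absolute constants $c,C_0>0$ with the following property. Fix either normalizer and either centering. For all $L\ge C_0$, $W\ge C_0L$ and $T\ge L^8$, there is an average-hard architecture $\mathcal A$ with budget $(L,W)$ such that*
$$\mathrm{VCdim}(\mathcal F^{01}_{\mathcal A})\ \ge\ c\,WL\,\min\{L,\gamma(T)\}\,\log T .$$
*In particular, if $T\ge T_0(L)$, the VC dimension is at least $c\,WL^2\log T$.*

For $\nu_1$ and $T\ge\max\{W,T_0(L)\}$, Theorems 1 and 2 show that the largest VC dimension is $\Theta(WL^2\log T)$.

**Proof Sketch.** We store $R=\Theta(L)$ digits of $n$ bits each in one real number $x$. Here $n=\Theta(r\log T)$ and $r=\Theta(\min\{L,\gamma(T)\})$. The goal is to recover all the digits in depth $O(r+R)$.

**Step 1: Building the Degree Once.** Normalization supplies reciprocals, and an average of $D+1$ reciprocals can approximate a $D$-th power. A constant number of blocks can therefore raise a number to a power $T^{\Omega(1)}$. After $O(r)$ blocks we hold the registers $X_b=x^{2^b}$ for $0\le b<n$.

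**Step 2: Reading a Long Digit in Constant Depth.** Consider
$$\Theta_q(X)=\sum_{a=0}^{2^n-1}q^{-a^2}\prod_{b=0}^{n-1}X_b^{a[b]}. \tag{1}$$
If $x=q^{2\lambda}$, term $a$ is proportional to $q^{-(a-\lambda)^2}$. For large $q$ and $\lambda$ close to an integer, that integer's term dominates. Negating $X_b$ then reveals bit $b$ of the integer through the sign of the sum. Although (1) has $T^{\Theta(r)}$ terms, Frijio's identity evaluates it in constant depth and size $2^{O(n/r)}\le T$.

**Step 3: Removing the Digit Without Losing the Degree.** We encode the digits multiplicatively. Removing a digit from $x$ multiplies every register by a factor that depends only on the bits just read. So the powers of the next residual are available after a constant number of blocks, and Step 1 is never repeated.

**Putting It Together.** The wiring of this decoder is written in the context, and a Transformer of constant width executes it. One wide feed-forward layer stores $\Theta(W)$ numbers $x$. This shatters $\Theta(W)\cdot R\cdot n=\Omega(WLr\log T)$ inputs. The full proof is in Appendices B and C. ∎

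## 4 Autoregressive CoT with Normalized Transformers

The wiring is the same for all inputs and all labelings. It can therefore be placed in the positional encoding, including at the positions of generated tokens. The prompt only has to name the bit to be read.

**Theorem 3 (CoT Sample Complexity).** *There are absolute constants $c,C_0>0$ such that the following hold whenever $L\ge C_0$, $W\ge C_0L$, $T'\ge1$ and $T_{\rm ctx}\ge\max\{W,T_0(L)\}$.*

*(i) Suppose $T\ge4\log(W\log T_{\rm ctx})$. For either normalizer, some average-hard architecture with budget $(L,W)$ and alphabet $\{0,1\}$ has $\mathrm{ASdim}\ge c\,WL^2\log T_{\rm ctx}$.*

*(ii) With normalizer $\nu_1$, every architecture with budget $(L,W)$ has $\mathrm{TSdim}=O(WL^2\log T_{\rm ctx})$.*

The proof is in Appendix D. By the facts in Section 2.2, part (i) gives a lower bound of $\Omega(WL^2\log T_{\rm ctx}/\varepsilon)$ for every learner. This exceeds the rate of Yang et al. by a factor of order $L$. By part (ii), teacher forcing remains worst-case optimal for $\ell_1$ normalization, up to the usual $\log(1/\varepsilon)$ and confidence terms.

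## 5 Discussion

**Softmax Attention.** Both lower bounds also hold with softmax attention. In our heads, the scores of the selected positions are exactly zero and all other scores are negative. Scaling the scores therefore makes softmax converge to the required average.

**Weight Magnitudes.** The construction uses very large weights and positional encodings. It concerns parametric capacity, and it does not contradict norm-based bounds such as those of Edelman et al. (2022).

**Open Problems.** (1) Is the VC dimension with $\nu_2$ and average-hard attention also $O(WL^2\log T)$ for large $T$? Averages of $T$ square roots are outside the reach of our counting argument. The best bounds we know are polynomial in $T$ (see Theorem 4.1 of Pasten et al., 2026). (2) How long must the context be for the quadratic dependence to appear? Our threshold comes from Lemma 4, and a more efficient version of that identity would lower it.

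## References

- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. *ICLR*, 2023.
- J. Ba, J. Kiros and G. Hinton. Layer normalization. arXiv:1607.06450, 2016.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
- D. Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731, 2026.
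- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- E. Hoffer, R. Banner, I. Golan and D. Soudry. Norm matters: efficient and accurate normalization schemes in deep networks. *NeurIPS*, 2018.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
- P. Koiran, N. Portier, S. Tavenas and S. Thomassé. A $\tau$-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 2015.
- P. Koiran and E. Sontag. Neural networks with quadratic VC dimension. *JCSS*, 1997.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- H. Pasten, A. Kozachinskiy and C. Rojas. Computable functions not realized by transformers without CoT. arXiv:2612.19070, 2026.
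- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
- C. Yang, N. Srebro and Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.
- B. Zhang and R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.

## Appendix A. Proof of the Upper Bounds (Theorem 1)

We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995). If $M\ge W$, then $M$ polynomials of degree at most $D$ in $W$ real variables have at most $(8eDM/W)^W$ sign vectors in $\{-,0,+\}^M$. We also use that $N\le A\log N+B$, with $A\ge2$ and $B\ge0$, implies $N=O(A\log A+B)$.

**Parts (a) and (c).** Fix $N$ inputs. We maintain a partition of parameter space with the following property. On each cell and for each input, all current quantities, at all positions, are ratios of polynomials of degree at most $\delta$. They share one denominator $Q$, which is positive on the cell. Initially $Q=1$ and $\delta=1$.

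*Normalization by $\nu_1$.* Refine by the signs of the numerators of all $H_{t,i}-\mu(H_t)$. On a new cell, $\nu_1(H_t)=Q_t/Q$ for a positive polynomial $Q_t$ of degree at most $\delta$. The normalized row $t$ has denominator $Q_t$. Over the common denominator $Q\prod_tQ_t$, all degrees are at most $(T+1)\delta+1$.

*Attention.* Refine by the signs of the numerators of all score differences. These have degree at most $2\delta+2$. Each output is now a fixed linear combination of value vectors, so the denominator is unchanged and $\delta$ grows by at most one.

*Feed-forward layers.* For each hidden layer in turn, refine by the signs of the ReLU arguments. An affine map adds one to $\delta$. A gated layer replaces $Q$ by $Q^2$ and doubles $\delta$.

Finally, refine by the signs of the outputs. There are $O(L)$ refinements, and each uses at most $NWT^3$ polynomials per cell. All degrees are at most $D=2^{O(L)}$ in case (a), and at most $D=T^{O(L)}$ in case (c). The number of labelings is therefore at most
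$$(8eDNT^3)^{O(WL)}. \tag{2}$$
If the inputs are shattered, this is at least $2^N$. Hence $N=O(WL\log(WLTD))$, which proves (a) and (c).

**Part (b).** With unique-hard attention, a row after a block is a semialgebraic function of the parameters and of at most $W+1$ rows before the block. Indeed, there are at most $W$ heads, and each selects one row.

Fix the selections in the first $\ell$ blocks. By induction, each row after block $\ell$ is one fixed semialgebraic function of the parameters and of a list of at most $(W+1)^\ell$ input rows. The list depends on the selections. The function depends neither on them nor on $T$. Consequently, each score difference in the next block, and also the final output, is a fixed semialgebraic function of the parameters and at most $3(W+1)^L$ input rows.

By the Tarski–Seidenberg theorem, the sign of such a function is determined by the signs of at most $A$ polynomials of degree at most $A$. We may take $A$ to depend only on $W$ and $L$, because there are finitely many choices of dimensions and $\epsilon_0$ can be treated as a further variable. Refining once per block, and once for the output, gives at most $(8eA^2NT^3)^{W(L+1)}$ labelings. Thus $N=O(WL\log T)+O(WL\log(WLA))$. ∎

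## Appendix B. A Short Expression for $\Theta_q$

The argument in this appendix is due to Frijio (2026, Sections 2–5), who also points to a related decomposition in the recent subexponential algorithm for 3-SAT. His theorem concerns a bivariate polynomial. We keep a separate variable for each bit, which makes each factor depend on few variables.

For even $r\ge2$, let $m$ be the least integer with $2^m\ge(52r)^2$, and put $g=r^{2^m}$. Call $n$ *$r$-admissible* if $g^2$ divides $n$ and $n\ge g^4$.

**Lemma 4 (after Frijio).** *If $n$ is $r$-admissible and $q>0$, the polynomial (1) can be written as*
$$\Theta_q=\sum_{i=1}^k\prod_{j=1}^rQ_{ij},\qquad k\le2^{n/r},$$
*where each $Q_{ij}$ is a real multilinear polynomial in at most $n/r$ of the variables.*

Let $\mathcal P(e)$ be the set of integer partitions of $e$. We use the classical bound $|\mathcal P(e)|\le\exp(3\sqrt e)$.

### B.1 Separating Two Equalities

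**Claim.** *Let $\alpha,\alpha'\in\mathcal P(e_0)$ and $\beta,\beta'\in\mathcal P(e_1)$, and put $e=e_0+e_1$. Then*
$$\mathbf 1[\alpha=\alpha']\,\mathbf 1[\beta=\beta']=\sum_{s=0}^{2e}F_s(\alpha,\beta,\alpha',\beta'),$$
*where each $F_s$ has both of the following forms.*

- *Row form: a sum of at most $(2e+1)^2$ terms $\sum_{\pi\in\mathcal P(f)}U(\pi,\alpha,\beta)V(\pi,\alpha',\beta')$, each with $f\le s$.*
- *Column form: a sum of at most $(2e+1)^2$ terms $\sum_{\pi\in\mathcal P(f)}U(\pi,\alpha,\beta')V(\pi,\alpha',\beta)$, each with $f\le2e-s$.*

*Proof.* For $k,j\ge1$, let
$$B_{kj}(z)=k(1-z)\,[x^{j-1}]\,(1-x)^{k-1}(1-zx)^{-k-1}.$$
This polynomial has degree at most $j$ and vanishes at $z=1$. Since $(1-zx)(1-zy)-z(1-x)(1-y)=(1-z)(1-zxy)$, we have
$$(1-z)^2\sum_{k\ge1}kz^k\frac{((1-x)(1-y))^{k-1}}{((1-zx)(1-zy))^{k+1}}=\frac z{(1-zxy)^2}.$$
Taking the coefficient of $x^{i-1}y^{j-1}$ gives
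$$\sum_{k\ge1}\frac{z^k}kB_{ki}(z)B_{kj}(z)=jz^j\,\mathbf 1[i=j]. \tag{3}$$

Take four sequences of variables $a,b,a',b'$, indexed by the positive integers. Define
$$G_z=\sum_kkz^k(a_ka_k'+b_kb_k')+\sum_{k,j}\Big(z^kB_{kj}(z)(a_kb_j'+a_k'b_j)+z^jB_{kj}(1/z)(a_kb_j+a_k'b_j')\Big).$$
For a partition $\alpha$, write $a^\alpha$ for the product of $a_k$ over its parts $k$. Let $K_{\alpha\beta\alpha'\beta'}(z)$ be the coefficient of $a^\alpha b^\beta a'^{\alpha'}b'^{\beta'}$ in $\exp G_z$. It is a polynomial in $z$, and it has three properties.

First, at $z=1$ only the first sum in $G_z$ survives. Hence
$$K_{\alpha\beta\alpha'\beta'}(1)=\omega(\alpha)\omega(\beta)\,\mathbf 1[\alpha=\alpha']\,\mathbf 1[\beta=\beta']$$
for a positive function $\omega$.

Second, replace $z$ by $1/z$ in $G_z$, and multiply each variable of index $k$ by $z^k$. The result is $G_z$ with $b$ and $b'$ exchanged. Therefore
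$$z^{2e}K_{\alpha\beta\alpha'\beta'}(1/z)=K_{\alpha\beta'\alpha'\beta}(z). \tag{4}$$
In particular, $K$ has degree at most $2e$.

Third, put $\ell_k(a,b)=ka_k+\sum_jB_{kj}(z)b_j$. By (3), the terms of $G_z$ that join an unprimed variable to a primed one sum to $\sum_k(z^k/k)\,\ell_k(a,b)\,\ell_k(a',b')$. Expand the exponential of this sum, recording the chosen indices $k$ as a partition $\pi$. This gives
$$K_{\alpha\beta\alpha'\beta'}(z)=\sum_{f\ge0}z^f\sum_{\pi\in\mathcal P(f)}U_\pi(\alpha,\beta;z)\,V_\pi(\alpha',\beta';z),$$
where $U_\pi$ and $V_\pi$ are polynomials in $z$.

Set $F_s=[z^s]K_{\alpha\beta\alpha'\beta'}/(\omega(\alpha)\omega(\beta))$. The first two properties show that the $F_s$ have the required sum. The third gives the row form, with one term for each choice of $f\le s$ and of the power of $z$ taken from $U_\pi$. By (4), $[z^s]K_{\alpha\beta\alpha'\beta'}=[z^{2e-s}]K_{\alpha\beta'\alpha'\beta}$, so the third property also gives the column form. In both forms, the factors $\omega$ are absorbed into $U$ and $V$. ∎

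### B.2 Contractions

A *contraction* is a directed multigraph, with loops allowed, together with the following data.

- Each edge has a weight $e$, and each of its two ends takes a label in $\mathcal P(e)$.
- Each vertex owns a set of variables, and these sets are disjoint.
- Each vertex has a table indexed by the labels at its edge ends. The entries are multilinear polynomials in the variables it owns.

Its *value* is the sum of the product of the table entries, over all labelings that agree at the two ends of every edge.

**The initial contraction.** Put $w=n/g^2$. Write $a=\sum_{p,i=0}^{g-1}d_{pi}2^{w(p+gi)}$ with digits $0\le d_{pi}<2^w$. Define
$$h_p(Z)=\sum_id_{pi}Z^i,\qquad h(Z)=\sum_p2^{wp}h_p(Z).$$
Then $a=h(2^{wg})$. Interpolating $h^2$ gives $a^2=\sum_{u=0}^{2g-1}\lambda_uh(u)^2$, with coefficients $\lambda_u$ that do not depend on $a$.

For these $u$ we have $0\le h_p(u)<2^w(2g)^g\le2^{2w}$, since $w\ge g^2$. Encode a $2w$-bit integer as a partition of $(2w+1)^2$: take the corresponding subset of $\{2,\dots,2w+1\}$ and pad it with ones.

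Use vertices $0,\dots,g-1$. Vertex $p$ owns the $n/g$ variables for the bits of $d_{p0},\dots,d_{p,g-1}$. For every ordered pair $(p,p')$, two edges from $p$ to $p'$ carry $h_p(p')$ and $h_p(p'+g)$.

The table at $p$ is zero unless all its labels encode integers and its outgoing labels are the values of some valid $h_p$. In that case $h_p$ is unique, and the incoming labels determine $h(p)$ and $h(p+g)$. The entry is then $q^{-\lambda_ph(p)^2-\lambda_{p+g}h(p+g)^2}$ times the product of the owned variables whose bits are one.

The consistent labelings with nonzero product correspond bijectively to the integers $0\le a<2^n$, so the value is $\Theta_q$. There are $M=2g^2$ edges, and their total weight is $E=M(2w+1)^2\le18n^2/g^2$. In particular, $ME\le36n^2$.

**One reduction.** Suppose a contraction has vertex set $A\times A$ with $|A|$ even, an even number $\chi$ of edges for every ordered pair of vertices, $M'$ edges in all, and total weight at most $E$. Split each bundle of parallel edges into two halves. Match the edges in the first half of $(i,j)\to(k,l)$ with those in the second half of $(i,l)\to(k,j)$. This pairs up all the edges.

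Apply the Claim to every pair. The labels $\alpha,\alpha',\beta,\beta'$ sit at $(i,j),(k,l),(i,l),(k,j)$, respectively. The two factors of the row form then belong to rows $i$ and $k$. Those of the column form belong to columns $j$ and $l$.

Fix an index $s$ for each pair. The sum of the numbers $s$ and the sum of the numbers $2e-s$ add up to at most $2E$. If the first sum is at most $E$, use the row form for every pair. Otherwise use the column form for every pair. Then fix one term of each form.

Now merge each row, or each column, into a single vertex. Its table is the product of the old tables and the attached factors $U,V$, summed over the labels at the old edge ends. Each pair becomes one new edge, labeled by $\pi$.

This writes the value as a sum of at most $(2E+1)^{3M'/2}$ values of contractions. Each new contraction has $|A|$ vertices, $M'/2$ edges and total weight at most $E$. It has $\chi|A|^2/2$ edges for every ordered pair, which is again even.

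**Iteration.** After $m$ reductions there are $r$ vertices, each owning $n/r$ variables. The number of contractions is at most $(2E+1)^{3M}$. By the partition bound and Cauchy–Schwarz, each has at most $\exp(3\sqrt{2^{-m}ME})$ consistent labelings. Every such labeling contributes a product of $r$ table entries. Hence
$$\log k\le6g^2\log(2E+1)+26\cdot2^{-m/2}n\le12\sqrt n\log n+\frac n{2r}\le\frac nr.$$
The last inequality holds because $r\le n^{1/4}$ and $n\ge g^4\ge2^{100}$. This proves Lemma 4. ∎

## Appendix C. Proof of the Lower Bound (Theorem 2)

We first build a feed-forward decoder and then execute it with a Transformer. In this appendix, a *network* is fully connected between consecutive layers, uses one activation per layer, and ends with an affine scalar output. Put
$$\rho(u)=\frac1{1+|u|}.$$

### C.1 Polynomial Layers

Finite differences of an activation approximate monomials, as in Leshno et al. (1993) and Koiran and Sontag (1997). We need to count the units used. Give a monomial $u^D=\prod_iu_i^{D_i}$ the *cost* $\prod_i(D_i+1)$.

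For $|y|<1$ we have $\rho(1+y)=\sum_k(-y)^k/2^{k+1}$. Writing $|D|=\sum_iD_i$, it follows that
$$\sum_{0\le j\le D}\ \prod_i(-1)^{D_i-j_i}\binom{D_i}{j_i}\ \rho\big(1+\eta\langle j,u\rangle\big)=\frac{|D|!\,(-\eta)^{|D|}}{2^{|D|+1}}\,u^D+O(\eta^{|D|+1}), \tag{5}$$
uniformly on compact sets as $\eta\to0$. Indeed, this finite difference annihilates every monomial in $j$ of degree at most $|D|$ other than $j^D$.

Define the cost of a polynomial map as the total cost of the distinct monomials in it. By (5), a polynomial map of cost $K$ is a locally uniform limit of single $\rho$-layers with at most $K$ units, followed by affine maps.

### C.2 The Decoder

**Lemma 5.** *Let $r\ge2$ be even, let $n$ be $r$-admissible, and put $S=2^{n/r}$. For all $R,J\ge1$ there is a network with two inputs, $\Delta=r+5R+3$ layers and width at most $RS^5$, with the following property. Its first activation $\phi$ is left unspecified, and its other activations are ReLU or $\rho$. For every $Y\in\{0,1\}^{[J]\times[Rn]}$, there is a choice of $\phi$, computed by $J+1$ ReLU units, such that the output on each $(j,s)\in[J]\times[Rn]$ is within $1/4$ of $Y_{j,s}-1/2$.*

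*Proof.* We first compute $Y_{j,s}-1/2$ exactly, allowing polynomial layers.

**Encoding.** Let $N=2^n$ and $q_\tau=25^{(4N)^{R-\tau}}$ for $\tau\in[R]$. View a string of $Rn$ bits as digits $a_1,\dots,a_R\in\{0,\dots,N-1\}$, and put
$$x_\tau=\prod_{\sigma=\tau}^Rq_\sigma^{2a_\sigma}.$$
The *code* of the string is $x_1$. For each $\tau$ we have $x_\tau=q_\tau^{2(a_\tau+\delta_\tau)}$, where
$$0\le\delta_\tau=\sum_{\sigma>\tau}a_\sigma(4N)^{\tau-\sigma}\le\frac{N-1}{4N-1}<\frac14.$$

**Lookup.** Choose
$$\phi(u)=-\mathrm{ReLU}(-u)+\sum_{i=0}^{J-1}\alpha_i\,\mathrm{ReLU}(u-i)$$
so that $\phi(j)$ is the code of row $j$ of $Y$, for each $j\in[J]$. The first layer computes $\phi(j)=x_1$ and $\phi(-s)=-s$. Nothing else in the network depends on $Y$.

**Powers.** We use $r$ polynomial layers to compute $X_b=x_1^{2^b}$ for $0\le b<n$. Layer $i$ raises $x_1^{2^{(i-1)n/r}}$ to the powers $2,4,\dots,S$ and keeps the earlier results.

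**One round.** Suppose $X_b=x_\tau^{2^b}$ for all $b$. Term $a$ of $\Theta_{q_\tau}(X)$ equals $q_\tau^{-a^2+2a(a_\tau+\delta_\tau)}$. The term $a=a_\tau$ is at least $1$. For $k\ne0$, the ratio of term $a_\tau+k$ to term $a_\tau$ is
$$q_\tau^{-k^2+2k\delta_\tau}\le q_\tau^{-|k|/2}\le5^{-|k|}.$$
These ratios sum to at most $1/2$.

Let $P_b$ be the value of $\Theta_{q_\tau}$ when $X_b$ is replaced by $-X_b$. By the estimate above, $(-1)^{a_\tau[b]}P_b\ge1/2$. Therefore
$$a_\tau[b]=\mathrm{ReLU}(-2P_b)-\mathrm{ReLU}(-2P_b-1). \tag{6}$$
Next, $x_{\tau+1}=x_\tau q_\tau^{-2a_\tau}$, so the next registers are
$$x_{\tau+1}^{2^b}=X_b\prod_{b'=0}^{n-1}\Big(1+\big(q_\tau^{-2^{b+b'+1}}-1\big)\,a_\tau[b']\Big). \tag{7}$$

Divide the indices $b'$ into $r$ groups of size $n/r$. The round takes five layers.

1. Compute all factors $Q_{ij}$ of Lemma 4, for each of the $n$ sign changes. There are at most $rS^2$ distinct monomials, each of cost at most $S$.
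2. Compute all $P_b$ as sums of products of these factors. The cost is at most $nS2^r$.
3. Compute the bits by (6), using $2n$ ReLU units.
4. For each $b$ and each group, compute the product in (7) over that group. There are at most $rS$ distinct monomials in the bits, each of cost at most $S$.
5. Multiply each $X_b$ by its $r$ group products. The cost is at most $n2^{r+1}$.

Every layer also carries the registers, the index $s$ and the bits already read. Each carried value needs two ReLU units, or a monomial of cost two.

**Selection.** After $R$ rounds we have all the bits $y_1,\dots,y_{Rn}$ of row $j$. Two more ReLU layers compute
$$\sum_{s'}\mathrm{ReLU}(y_{s'}-|s-s'|)-\tfrac12=Y_{j,s}-\tfrac12.$$

Admissibility gives $n/r\ge n^{3/4}$ and $n\ge2^{100}$, so $r$, $n$ and $2^{r+1}$ are all at most $S$. Every layer therefore has cost or width at most $RS^5$.

Finally, replace the polynomial layers using (5). All the layers are continuous, and the first layer outputs one of only finitely many pairs (code, index), over all $Y$. So one sufficiently accurate replacement has error below $1/4$ for every $Y$ and every input. ∎

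### C.3 Executing a Network Written in the Context

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Consider a network with $p$ inputs, $\Delta\ge1$ layers and $E$ wires. Suppose one layer has an unspecified activation $\phi$, computed by $J+1$ ReLU units, and the others use ReLU or $\rho$. Let $T\ge p+E+1$.*

*For either normalizer and either centering, there is an average-hard architecture with budget $(C_1\Delta,\,C_1(\Delta+J))$, an encoding $\mathsf{PE}$ and a coordinate $\mathsf m$, none of which depends on $\phi$, such that the following holds. For every $\phi$, every finite set $\Xi\subset\mathbb R^T$ and every $\eta>0$, there are weights for which, on each input*
$$H_t=\mathsf{PE}(t)+\xi_t\,e_{\mathsf m},\qquad\xi\in\Xi,$$
*coordinate $\mathsf m$ of the last output row is within $\eta$ of the network's output on $(\xi_0,\dots,\xi_{p-1})$.*

The proof uses a large coordinate to make normalization almost linear, and uses normalization itself to divide. Akyürek et al. (2023) used both devices in their constructions for in-context learning. Here we must also keep the ties in attention exact.

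*Proof.* **Layout.** Give the units of the network distinct integer names. Each position receives names $\mathsf{src}$ and $\mathsf{dst}$ and real numbers $\mathsf b$ and $\mathsf c$.

- At each of the first $p$ positions, $\mathsf{src}=\mathsf{dst}$ is the name of the corresponding input.
- The next $E$ positions list the wires, in order of layer. For a wire, $\mathsf{src}$ and $\mathsf{dst}$ name its endpoints, $\mathsf b$ is the bias of its target, and $\mathsf c$ is its weight times the fan-in of its target.
- At the last position, $\mathsf{src}$ names the output unit, $\mathsf{dst}$ is a fresh name, $\mathsf b=0$ and $\mathsf c=1$.
- At any remaining position, $\mathsf{src}=\mathsf{dst}$ is a fresh name.

Unspecified values of $\mathsf b$ and $\mathsf c$ are zero. The set $I_t=\{t'\le t:\mathsf{dst}_{t'}=\mathsf{src}_t\}$ is nonempty for every $t$.

Let $\sigma_1,\dots,\sigma_\Delta$ be the activations, and let $\sigma_0$ and $\sigma_{\Delta+1}$ be the identity. For $\ell=0,\dots,\Delta+1$, perform at all positions the update
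$$\mathsf m_t\leftarrow\mathsf b_t+\mathsf c_t\,\sigma_\ell\Big(\frac1{|I_t|}\sum_{t'\in I_t}\mathsf m_{t'}\Big). \tag{8}$$
By induction, after step $\ell\le\Delta$, the mean of $\mathsf m$ over the wires entering a unit of layer $\ell+1$ is that unit's pre-activation. Here the output unit counts as layer $\Delta+1$. So after the last step, the last position holds the output. It remains to approximate (8) with a constant number of blocks.

**Coordinates.** The encoding $\mathsf{PE}$ fills the *fixed* coordinates
$$0,\ 1,\ \mathsf{src},\ \mathsf{src}^2,\ \mathsf{dst},\ \mathsf{dst}^2,\ \mathsf b,\ \mathsf c,$$
to which no sublayer ever writes. There are also *work* coordinates $\mathsf m,\mathsf u,\mathsf v,\mathsf s$, and one *offset* coordinate $\star$, all zero in $\mathsf{PE}$.

Give every $\mathsf{LN}$ unit gain and zero bias. By subtracting the normalized zero coordinate, a sublayer has linear access to $h/\nu(h)$, for either centering. Each normalizer differs by a bounded amount from a seminorm that is symmetric in the coordinates. Hence there is $\kappa>0$ such that, for every coordinate $i$,
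$$\nu(h+\Lambda e_i)=\kappa\Lambda+O(1)\qquad(\Lambda\to\infty), \tag{9}$$
uniformly for $h$ in compact sets.

Call a continuous update of the work coordinates *$k$-realizable* if it is a locally uniform limit of updates computed by a fixed architecture of $k$ blocks. These blocks must leave the fixed coordinates unchanged and return $\star$ exactly to zero. Unused sublayers output zero. The composition of a $k$-realizable and a $k'$-realizable update is $(k+k')$-realizable. A locally uniform limit of $k$-realizable updates with the same architecture is $k$-realizable.

**Unnormalized feed-forward updates.** Let $F$ be a ReLU network with one hidden layer that ignores $\star$ and writes only to work coordinates. Then $h\leftarrow h+F(h)$ is 3-realizable, as follows.

1. Add $\Lambda$ to $\star$ using a bias, obtaining $h'$.
2. Add $F(\kappa\Lambda h'/\nu(h'))$, which tends to $F(h)$ by (9).
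3. Subtract $\Lambda$ from $\star$.

In particular, we can clear a work coordinate, copy into it, or apply ReLU or $\phi$.

**Averages.** Adding the mean in (8) to $\mathsf u$ is 3-realizable. Again add $\Lambda$ to $\star$ first, and remove it afterwards. In between, use one head with
$$\text{query}_t=\frac{(-\mathsf{src}_t^2,\ 2\,\mathsf{src}_t,\ -1)}{\nu_t},\qquad\text{key}_t=\frac{(1,\ \mathsf{dst}_t,\ \mathsf{dst}_t^2)}{\nu_t},\qquad\text{value}_t=\frac{\kappa\Lambda\,\mathsf m_t}{\nu_t},$$
where $\nu_t$ is the normalizer at position $t$. The score is $-(\mathsf{src}_t-\mathsf{dst}_{t'})^2/(\nu_t\nu_{t'})$. Its maximizers are exactly $I_t$, whatever the normalizers are. The values tend to $\mathsf m_t$ by (9).

**Reciprocals.** Let $A(h)$ be an affine function that does not involve $\mathsf v$, $\mathsf s$ or $\star$, and let $\alpha\in\mathbb R$. The update $\mathsf v\leftarrow\mathsf v+\alpha\rho(A(h))$ is 7-realizable, as follows.

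1. Add $\Lambda(1+|A(h)|)$ to $\mathsf s$, by an unnormalized update.
2. With one block, add $\alpha\kappa\Lambda/\nu$ to $\mathsf v$. This is a multiple of the normalized constant coordinate.
3. Undo the change to $\mathsf s$, by another unnormalized update.

The net effect is to add
$$\frac{\alpha\kappa\Lambda}{\nu\big(h+\Lambda(1+|A(h)|)\,e_{\mathsf s}\big)}$$
to $\mathsf v$. By (9), this tends to $\alpha\rho(A(h))$ locally uniformly. The same argument applies with $\mathsf m$ in place of $\mathsf v$.

**Products.** By (5) with $D=(1,1)$, the update $\mathsf m\leftarrow\mathsf m+\mathsf c\,\mathsf v$ is a limit of four reciprocal updates. It is therefore 28-realizable.

To perform (8), clear $\mathsf u$ and $\mathsf v$, add the mean to $\mathsf u$, add $\sigma_\ell(\mathsf u)$ to $\mathsf v$, set $\mathsf m$ to $\mathsf b$, and add $\mathsf c\,\mathsf v$ to $\mathsf m$. This takes $O(1)$ blocks. Every block has $O(1)$ parameters, except the one block that applies $\phi$, which has $O(J)$. Composing the $\Delta+2$ steps proves the lemma. ∎

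### C.4 Choice of Parameters

Let $c_1=1/(200C_1)$, where we may assume $C_1\ge1$. Set
$$R=\lfloor c_1L\rfloor,\qquad J=\lfloor W/(2C_1)\rfloor,$$
and let $r$ be the largest even integer at most $c_1\min\{L,\gamma(T)\}$. For large $C_0$ we have $r\ge2$, because both $L$ and $T\ge L^8$ are large.

The number $g$ of Appendix B satisfies
$$\log g\le2(52r)^2\log r\le2704\,c_1^2\log\log T.$$
Hence $g^4\le\sqrt{\log T}$. Let $n$ be the largest multiple of $g^2$ that is at most $r\log T/20$. For large $C_0$, this $n$ is $r$-admissible, and
$$n\ge\frac{r\log T}{40},\qquad S=2^{n/r}\le T^{1/20}.$$

The network of Lemma 5 has $\Delta=r+5R+3\le L/C_1$ layers. It has at most
$$4+\Delta R^2S^{10}\le4+L^3T^{1/2}\le4+T^{7/8}$$
wires, so it fits in the context. Lemma 6 gives an architecture with at most $L$ blocks and at most $L+W/2\le W$ parameters.

Consider the $JRn$ inputs given by $\xi=(j,s,0,\dots,0)$ for $(j,s)\in[J]\times[Rn]$. They do not depend on the labeling. Given a labeling $Y$, choose $\phi$ by Lemma 5, and choose the weights by Lemma 6 with $\eta=1/8$. The final coordinate $\mathsf m$ is positive exactly when $Y_{j,s}=1$. Therefore
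$$\mathrm{VCdim}(\mathcal F^{01}_{\mathcal A})\ge JRn=\Omega\big(WL\min\{L,\gamma(T)\}\log T\big).$$

Finally, suppose $T\ge T_0(L)$. Then $T\ge L^8$ and $\log\log T\ge4L^2\log L$, which gives $\gamma(T)\ge L$. This proves Theorem 2. ∎

## Appendix D. Proof of the CoT Bounds (Theorem 3)

**Part (i).** Choose $R,J,r,n$ as in Appendix C.4, with $T_{\rm ctx}$ in place of $T$. Encode $(j,s)$ in the first $p=\lceil\log J\rceil+\lceil\log(Rn)\rceil$ bits of the prompt, and set the other prompt bits to zero. Since $JRn\le W^3\log T_{\rm ctx}$, we have
$$p\le4\log(W\log T_{\rm ctx})\le T.$$

The pair $(j,s)$ is an affine function of these bits. So the network of Lemma 5 can read them directly, using $2p$ wires in its first layer. As $W\le T_{\rm ctx}$, we have $p=O(\log T_{\rm ctx})$, and the network fits in $T_{\rm ctx}-1$ positions.

Apply Lemma 6 with that context length and $\Xi=\{0,1\}^{T_{\rm ctx}-1}$. Embed token $0$ as the zero vector and token $1$ as $e_{\mathsf m}$. Add one more fixed coordinate $\mathsf f$ to $\mathsf{PE}$, equal to $0$ at position $T_{\rm ctx}-2$ and to $1$ at all earlier positions. The proof of Lemma 6 is unaffected, and these changes alter only the absolute constants in the budget.

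Give token $0$ the logit $0$, and token $1$ the logit $\mathsf m-M\mathsf f$. For each labeling, first fix the other weights. Then choose $M$ larger than all the finitely many values of $\mathsf m$ that can occur. By causality, the first $T'-1$ generated tokens are all $0$. The last token is generated from position $T_{\rm ctx}-2$, and it equals $Y_{j,s}$. Hence
$$\mathrm{ASdim}\ge JRn=\Omega(WL^2\log T_{\rm ctx}).$$

**Part (ii).** Fix $N$ pairs, each consisting of a prompt and a trace. Whether a generator reproduces these traces is determined by its predictions on their $NT'$ prefixes.

Apply the partition of Appendix A to these prefixes. The token embeddings are affine in the parameters, so the initial degree is again one. In the last refinement, use all pairwise differences of logits. There are at most $W^2$ per prefix, because the embeddings count toward the budget.

As in (2), the number of patterns is at most
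$$\big(8eDNWT_{\rm ctx}^4\big)^{O(WL)},\qquad D=T_{\rm ctx}^{O(L)}.$$
If the pairs are shattered, this is at least $2^N$. Hence $N=O(WL^2\log T_{\rm ctx}+WL\log W)$. Since $W\le T_{\rm ctx}$, this is $O(WL^2\log T_{\rm ctx})$. ∎
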